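\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\te}{\tilde\eta}

\title{A SHORT PROOF OF THE STOCHASTIC\\ ERD\H{O}S--R\'ENYI LIMIT THEOREM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of Khorunzhy's Erd\H{o}s--R\'enyi law for moving sums of random length. The summands are i.i.d., centered, and have a finite exponential moment. The lengths are i.i.d., independent of the summands, and have mean $p=[C\log n]$; their scaled logarithmic moment generating function has a differentiable steep limit. The maximum of $n$ such sums, divided by $p$, then converges almost surely to an explicit constant. A restart inequality reduces the problem to a single sum, which is estimated directly from its generating function. No large deviation theorem is invoked.
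\end{abstract}

\section{Introduction}

Let $\Xi=\{\xi_i\}_{i\ge1}$ be non-degenerate i.i.d.\ random variables such that $\E\xi=0$ and $\phi(\tau)=\E e^{\tau\xi}$ is finite for some $\tau>0$. Put
\begin{equation}
S_i(k)=\xi_i+\xi_{i+1}+\dots+\xi_{i+k},\qquad
D(x)=\sup_{\tau\ge0}\,[x\tau-\log\phi(\tau)].
\end{equation}
Erd\H{o}s and R\'enyi \cite{ER} showed that if $D(\alpha)=1/C$ and $k=[C\log n]$, then $\max_{i\le n-k}S_i(k)/k\to\alpha$ with probability 1. For Bernoulli variables, equal to $\pm1$ with probability $1/2$,
\begin{equation}\label{bern}
D(x)=\Big[1-h\Big(\frac{1+x}2\Big)\Big]\log2\quad(0\le x\le1),\qquad D(x)=\infty\quad(x>1),
\end{equation}
where $h(t)=-t\log_2t-(1-t)\log_2(1-t)$. The rate of convergence was found in \cite{DDL}, and the general passage from large deviation estimates to such laws is treated in \cite{Cs}.

Motivated by sparse random matrices, Khorunzhy \cite{K} gave each sum its own random length and found the limit of the maximum. His proof decomposes the tail of a sum according to its length. It estimates the length by the G\"artner--Ellis theorem, and each sum of fixed length by Stirling's formula or Cram\'er's sharp asymptotics. These estimates are then combined over all lengths. To deal with overlaps, it conditions on all lengths lying below a cutoff and divides the sequence into blocks. The sequel \cite{K2} treats independent sums with similar large deviation tools. We know of no other proof.

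The proof below needs none of these steps. Overlaps are handled by restarting the search just after the end of the first sum, which uses only the mean length. The tail of one sum is read off from its generating function by a pointwise inequality. The Bernoulli case needs no separate argument.

The ingredients have classical origins. The restart is a renewal argument of the type behind Wald's identity; compare \cite{La} for moving sums of fixed length and \cite{LSZ} for randomized algorithms. The pointwise inequality is the argument of Plachky and Steinebach \cite{PS}, written without a change of measure. The truncation of $\xi$ comes from the usual proof of Cram\'er's theorem \cite[Section 2.2]{DZ}, and the Borel--Cantelli step comes from \cite{ER}. Large deviations of a single random sum are well studied; see \cite{Mi,EL}. What we contribute is the shorter route to the theorem of \cite{K}.

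\section{Main result and discussion}

For each $p$, let $\Lambda^{(p)}=\{\lambda_i\}_{i\ge1}$ be i.i.d.\ non-negative integer random variables, independent of $\Xi$, with $\E\lambda=p$. Nothing is assumed about the joint law of the families with different $p$. Write $\psi_p(t)=\E e^{t\lambda}$ and suppose that, for some $T\in(0,\infty]$, the finite limit
\begin{equation}\label{chi}
\chi(t)=\lim_{p\to\infty}\frac1p\log\psi_p(t),\qquad 0\le t<T,
\end{equation}
exists. We assume that $\chi$ is differentiable on $(0,T)$ and \emph{steep}: if $T<\infty$, then $\chi'(t)\to\infty$ as $t\uparrow T$.

The function $\chi$ is convex, $\chi(0)=0$, and $\chi(t)\ge t$ by Jensen's inequality. So $\chi'$ is continuous, non-decreasing and at least 1. We set $\chi=0$ on $(-\infty,0)$, $\chi(T)=\chi(T-)$, and $\chi=\infty$ beyond $T$. The extended function is non-decreasing and left-continuous. Finally, let
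\[
f(y)=\sup_{0\le t<T}[yt-\chi(t)],\qquad J(a)=\inf_{y>0}\,[f(y)+yD(a/y)].
\]

\medskip
\noindent{\bf Theorem 2.1.} {\it Under these assumptions, put
$\te(n,p)=\max_{i\le n}S_i(\lambda_i)/p$.
For every $C>0$, with probability 1,
\begin{equation}\label{main}
\lim_{n\to\infty}\te(n,[C\log n])=\ta:=\inf_{\tau>0}\frac{\chi(\log\phi(\tau))+1/C}{\tau}.
\end{equation}

{\bf i)} We have $J(a)<1/C$ for $a<\ta$ and $J(a)>1/C$ for $a>\ta$. Hence $\ta$ is the unique solution of
\begin{equation}\label{eq}
\inf_{y>0}\,[f(y)+yD(\ta/y)]=\frac1C
\end{equation}
whenever this equation has a solution. It has one if $J(a)<\infty$ for some $a>\ta$.

{\bf ii)} For Bernoulli variables and $c=C\log2$, equation \eqref{eq} reads
\begin{equation}\label{eqb}
\inf_{y\ge\ta}\Big\{\frac{f(y)}{\log2}+y\Big[1-h\Big(\frac12+\frac{\ta}{2y}\Big)\Big]\Big\}=\frac1c .
\end{equation}}

This is Theorem 2.1 of \cite{K}, with an explicit formula for the limit and with analyticity of $\chi$ relaxed to differentiability. Four points in the comparison deserve comment.

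First, steepness is assumed in \cite{K} in order to apply the G\"artner--Ellis theorem, and is worded there in terms of $f$. We use its standard form. This form also follows from the strict convexity of $f$ used in \cite{K}: if $T$ and $\chi'(T-)$ are both finite, then $f$ is affine on $[\chi'(T-),\infty)$. No steepness is required of $\phi$.

Second, \cite{K} omits the integer part in \eqref{main}. Its proof does use one family of lengths for all $n$ with the same $[C\log n]$, and the restatement in \cite{K2} has integer mean length. For unrounded $p$ the conclusion depends on how the families $\Lambda^{(p)}$ are coupled; see the remark at the end of Section 3.

Third, formula (2.9) of \cite{K} is printed with $f(y)$ in place of $f(y)/\log2$ and with $c=C/\log2$. Since $f$ is in natural logarithms and $h$ in binary ones, \eqref{eqb} is the normalization that agrees with part (i).

Fourth, \eqref{eq} may have no solution, as happens for Bernoulli variables with $\lambda\equiv p$ and $c<1$. Formula \eqref{main} covers such cases too.

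As an example, take Bernoulli summands and Poisson lengths. Then $\chi(t)=e^t-1$ and
\begin{equation}\label{poi}
\ta=\inf_{\tau>0}\frac{\cosh\tau-1+1/C}{\tau}.
\end{equation}
This tends to infinity as $C\to0$, as observed in \cite{K}, whereas the classical limit never exceeds 1.

\section{Proof of Theorem 2.1}

Write
\[
r=1/C,\qquad L=\log\phi,\qquad K=\chi\circ L,\qquad \pi_p(a)=\Pr\{S_1(\lambda_1)>ap\}.
\]
The function $L$ is convex, $L(0)=L'(0+)=0$, and $K\ge L>0$ on $(0,\infty)$. Hence $\ta=\inf_{\tau>0}(K(\tau)+r)/\tau$ lies in $(0,\infty)$. Conditioning on $\lambda_1$ gives
\begin{equation}\label{mgf}
\E e^{\tau S_1(\lambda_1)}=\phi(\tau)\,\psi_p(L(\tau))=e^{pK(\tau)+o(p)}\qquad\text{if }0<L(\tau)<T.
\end{equation}

\medskip
\noindent{\bf Step 1. Reduction to one sum.} For all $n$, $p$ and $a$ with $\pi_p(a)>0$,
\begin{equation}\label{restart}
\Pr\{\te(n,p)>a\}\le n\pi_p(a),\qquad
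\Pr\{\te(n,p)\le a\}\le\frac{p+1}{n\pi_p(a)}.
\end{equation}
The first inequality is the union bound, and it also holds when $\pi_p(a)=0$. For the second, let $\nu$ be the first $i\le n$ with $S_i(\lambda_i)>ap$, and let $\nu=n$ if there is none. Define $\nu'$ in the same way from the sequence $(\xi_{i+\lambda_1+1},\lambda_{i+\lambda_1+1})_{i\ge1}$, which begins just after the first sum ends.

Given $\lambda_1$, this sequence has the law of the original one and is independent of $\xi_1,\dots,\xi_{1+\lambda_1}$. So $\nu'$ has the law of $\nu$ and is independent of $S_1(\lambda_1)$. Moreover,
\[
\nu\le\lambda_1+1+\nu'\,\mathbf 1\{S_1(\lambda_1)\le ap\}.
\]
Taking expectations gives $\pi_p(a)\,\E\nu\le p+1$. Since $\te(n,p)\le a$ implies $\nu=n$, Markov's inequality proves \eqref{restart}.

\medskip
\noindent{\bf Step 2. Estimate from above.} Let $a>\ta$. Choose $\tau>0$ with $a\tau-K(\tau)>r$. Decreasing $\tau$ slightly, we may assume $L(\tau)<T$. By Markov's inequality and \eqref{mgf}, there is $\delta>0$ such that
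\begin{equation}\label{up}
\pi_p(a)\le e^{-\tau ap}\,\E e^{\tau S_1(\lambda_1)}\le e^{-(r+\delta)p}\qquad\text{for large }p.
\end{equation}

\medskip
\noindent{\bf Step 3. Estimate from below.} Let $0<a<b<\ta$. Define $L_m$ and $K_m=\chi\circ L_m$ with $\min(\xi,m)$ in place of $\xi$. Then $L_m$ is finite and convex, and $K_m\uparrow K$ as $m\to\infty$. We claim that there are $m$ and $\tau>0$ such that
\begin{equation}\label{tilt}
0<L_m(\tau)<T,\qquad a<K_m'(\tau)<b,\qquad b\tau-K_m(\tau)<r.
\end{equation}

The sets $F_m=\{\tau\ge0: b\tau-K_m(\tau)\ge r\}$ are closed and decreasing, and their intersection is empty because $b<\ta$. If $\xi$ is bounded above, then $K_m=K$ for large $m$. If not, the bound $K_m(\tau)\ge L_m(\tau)\ge m\tau+\log\Pr\{\xi\ge m\}$ makes $F_m$ compact for $m>b$. In both cases $F_m$ is empty for large $m$, so the last condition in \eqref{tilt} holds for every $\tau$.

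Since $K'(0+)=\chi'(0+)\,\E\xi=0$, we can fix a small $\sigma>0$ with $K'(\sigma)<a$. By dominated convergence, we can fix $m$ so large that $F_m=\emptyset$, $0<L_m(\sigma)<T$ and $K_m'(\sigma)<a$. Beyond $\sigma$, the function $L_m$ increases with slope at least $L_m'(\sigma)>0$. On the interval $\{\tau\ge\sigma:L_m(\tau)<T\}$, the derivative $K_m'$ is continuous. It cannot stay at or below $a$ there: for $T<\infty$ this would contradict steepness, and for $T=\infty$ it would contradict $F_m=\emptyset$. The intermediate value theorem now gives \eqref{tilt}.

Put $X=\sum_{j=1}^{1+\lambda_1}\min(\xi_j,m)\le S_1(\lambda_1)$. As in \eqref{mgf}, $\E e^{sX}=e^{pK_m(s)+o(p)}$ for $s$ near $\tau$. For $\varepsilon>0$, the three cases $X\le ap$, $ap<X\le bp$ and $X>bp$ give
\[
e^{\tau X}\le e^{\varepsilon ap}e^{(\tau-\varepsilon)X}+e^{\tau bp}\,\mathbf 1\{X>ap\}+e^{-\varepsilon bp}e^{(\tau+\varepsilon)X}.
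\]
Because $a<K_m'(\tau)<b$, we can fix a small $\varepsilon$ such that $K_m(\tau-\varepsilon)+\varepsilon a$ and $K_m(\tau+\varepsilon)-\varepsilon b$ are both less than $K_m(\tau)$. Take expectations. The first and third terms on the right are then exponentially smaller than the left side. By \eqref{tilt}, there is $\delta>0$ such that
\begin{equation}\label{low}
\pi_p(a)\ge\Pr\{X>ap\}\ge e^{-p(b\tau-K_m(\tau))+o(p)}\ge e^{-(r-\delta)p}\qquad\text{for large }p.
\end{equation}

\medskip
\noindent{\bf Step 4. Convergence.} Let $n_p=\lceil e^{rp}\rceil$. If $[C\log n]=p$, then
\[
\te(n_p,p)\le\te(n,p)\le\te(n_{p+1},p).
\]
By \eqref{restart}, \eqref{up} and \eqref{low},
\begin{align*}
\Pr\{\te(n_{p+1},p)>a\}&=O(e^{-\delta p})&&\text{for }a>\ta,\\
\Pr\{\te(n_p,p)\le a\}&=O(pe^{-\delta p})&&\text{for }0<a<\ta.
\end{align*}
Both bounds are summable in $p$, and the Borel--Cantelli lemma gives \eqref{main}.

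\medskip
\noindent{\bf Step 5. The equation for $\ta$.} Let $a>\ta$ and take $\tau$ from Step 2. For every $y>0$,
\[
f(y)+yD(a/y)\ge[yL(\tau)-K(\tau)]+[a\tau-yL(\tau)]=a\tau-K(\tau),
\]
so $J(a)>r$.

Let $0<a<\ta$ and take $b,m,\tau$ from Step 3. Put $t=L_m(\tau)$, $y=\chi'(t)$ and $x=K_m'(\tau)=yL_m'(\tau)$. The concave functions $s\mapsto ys-\chi(s)$ and $s\mapsto xs-yL_m(s)$ are stationary, hence maximal, at $t$ and at $\tau$ respectively. Since $a<x<b$ and $L\ge L_m$,
\[
J(a)\le f(y)+yD(a/y)\le[yt-\chi(t)]+[x\tau-yt]<b\tau-K_m(\tau)<r.
\]
For $a\le0$, taking $y=1$ gives $J(a)=0$.

Finally, $f(y)+\sup_{\tau\ge0}[a\tau-yL(\tau)]$ is jointly convex in $(a,y)$, so $J$ is convex. If $J$ is finite at a point to the right of $\ta$, it is therefore continuous at $\ta$, and $J(\ta)=r$. This proves (i). Inserting \eqref{bern} into \eqref{eq} and dividing by $\log2$ gives (ii). \hfill$\Box$

\bigskip
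\noindent{\bf Remark on unrounded $p$.} This remark is not needed for Theorem 2.1. Suppose the assumptions of Section 2 hold for real $p$, and let $p=C\log n$. Steps 1--3 give $\te(n,p)\to\ta$ in probability for every coupling of the families $\Lambda^{(p)}$.

{\it The convergence is almost sure if each $\lambda_i=\lambda_i^{(p)}$ is non-decreasing in $p$.} Indeed, for $j-1<p\le j$,
\[
p\,\te(n,p)\le\max_{i\le e^{rj}}\ \max_{l\le\lambda_i^{(j)}}S_i(l).
\]
By Doob's inequality, applied conditionally on $\lambda_i^{(j)}$, the inner maximum also satisfies \eqref{up}. The upper bound follows as in Step 4. For the lower bound, repeat the restart by setting $i_1=1$ and $i_{k+1}=i_k+\lambda_{i_k}+1$. The pairs $(\lambda_{i_k},S_{i_k}(\lambda_{i_k}))$ are i.i.d., so with $M=[n/p^2]$,
\[
\Pr\{\te(n,p)\le a\}\le(1-\pi_p(a))^M+M\Pr\{\lambda+1>p^2\}.
\]
For $0<a<\ta$ this is summable in $n$, by \eqref{low} and by Markov's inequality with \eqref{chi}.

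{\it For an arbitrary coupling, almost sure convergence can fail.} Take Bernoulli summands, Poisson lengths drawn independently for each $n$, and $p=\frac12\log_2n$. Putting $\tau=1$ in \eqref{poi} shows that $\ta<2$. Let $k=[\log_2n]$. By Theorem 2.1 with constant lengths, almost surely $\max_{i\le n}S_i(k)/k\to1$. Given $\Xi$, the first maximizing index receives the length $k$ with probability $e^{-p(2\log2-1+o(1))}\ge n^{-1/2}$ for large $n$, independently over $n$. The second Borel--Cantelli lemma gives $\limsup\te(n,p)\ge2$.

\section{Applications to random graphs and random matrices}

Let $W$ be the symmetric $N\times N$ matrix with entries $a_{ij}w_{ij}$, where all the variables $a_{ij},w_{ij}$ with $i\le j$ are independent. Each $a_{ij}$ equals 1 with probability $p/N$ and 0 otherwise. The $w_{ij}$ are copies of a variable $w$ such that $v^2=\E w^2>0$ and $\hat\phi(\tau)=\E e^{\tau w^2}$ is finite for some $\tau>0$. The quantity
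\[
H(N,p)=\max_{i\le N}\frac1p\sum_{j=1}^Na_{ij}w_{ij}^2
\]
is a lower bound for $\|W\|^2/p$. Its limit for $p=C\log N$ is predicted in \cite[Section 4]{K}. Steps 2 and 3 confirm the prediction in the sense of convergence in probability:
\begin{equation}\label{H}
H(N,C\log N)\to\hat\alpha=\inf_{\tau>0}\frac{\hat\phi(\tau)-1+1/C}{\tau}.
\end{equation}

To see this, consider a sum over $N-o(N)$ entries of one row. It is a sum of copies of $w^2$ with a binomial number of terms, so \eqref{chi} holds with $\chi(t)=e^t-1$, and $K=\hat\phi-1$. Steps 2 and 3 used the centering of $\xi$ only to ensure that $L>0$ and $K'(0+)<a$. Here $L>0$ and $K'(0+)=v^2$. Also $\hat\alpha>v^2$, because $K(\tau)\ge v^2\tau+v^4\tau^2/2$. Thus \eqref{up} holds for $a>\hat\alpha$, and \eqref{low} holds for $v^2<a<\hat\alpha$.

The union bound gives the upper half of \eqref{H}. For the lower half, restrict the rows $i\le M=[N/\log N]$ to the columns $j>M$. The resulting sums are independent, so
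\[
\Pr\{H\le a\}\le(1-N^{-1+C\delta})^M\to0.
\]
This proves \eqref{H}. Step 5 shows in the same way that $\hat\alpha$ solves \eqref{eq} with $\hat\phi$ in place of $\phi$, which is how it is defined in \cite{K}.

The spectral norm itself requires much deeper arguments. For bounded centered $w$ with $v=1$ and $p\to\infty$, Tikhomirov and Youssef \cite[Theorem A]{TY} proved that
\[
\frac{\|W\|}{\sqrt p\,(\theta+1/\theta)}\to1\quad\text{in probability},\qquad \theta=\sqrt{\max(H-1,1)}.
\]
For such $w$ and $p=C\log N$, their theorem and \eqref{H} give the limit of $\|W\|/\sqrt p$ explicitly. It exceeds 2 exactly when $\hat\alpha>2$.

\begin{thebibliography}{99}

\bibitem{Cs} S. Cs\"org\H{o}, Erd\H{o}s--R\'enyi laws, {\it Ann. Statist.} {\bf 7} (1979), 772--787.

\bibitem{DDL} P. Deheuvels, L. Devroye and J. Lynch, Exact convergence rate in the limit theorems of Erd\H{o}s--R\'enyi and Shepp, {\it Ann. Probab.} {\bf 14} (1986), 209--223.

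\bibitem{DZ} A. Dembo and O. Zeitouni, {\it Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{EL} P. Eichelsbacher and M. L\"owe, Lindeberg's method for moderate deviations and random summation, arXiv:1705.03837.

\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, On a new law of large numbers, {\it J. Analyse Math.} {\bf 23} (1970), 103--111.

\bibitem{K} A. Khorunzhy, Stochastic version of the Erd\H{o}s--R\'enyi limit theorem, arXiv:math/0103043.

\bibitem{K2} O. Khorunzhiy, Limit theorem for sums of random products, arXiv:math/0210172.

\bibitem{La} T. L. Lai, Control charts based on weighted sums, {\it Ann. Statist.} {\bf 2} (1974), 134--147.

\bibitem{LSZ} M. Luby, A. Sinclair and D. Zuckerman, Optimal speedup of Las Vegas algorithms, {\it Inform. Process. Lett.} {\bf 47} (1993), 173--180.

\bibitem{Mi} H. Mita, Probabilities of large deviations for sums of random number of i.i.d. random variables and its application to a compound Poisson process, {\it Tokyo J. Math.} {\bf 20} (1997), 353--364.

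\bibitem{PS} D. Plachky and J. Steinebach, A theorem about probabilities of large deviations with an application to queuing theory, {\it Period. Math. Hungar.} {\bf 6} (1975), 343--345.

\bibitem{TY} K. Tikhomirov and P. Youssef, Outliers in spectrum of sparse Wigner matrices, arXiv:1904.07985.

\end{thebibliography}

\end{document}
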